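\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\tom}{\widetilde{\omega}}

\title{Peer Effects with Unknown Group Membership\\ and Unknown Group Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

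\begin{document}
\maketitle

\begin{abstract}
\noindent We study peer effects when each group in the data is an unknown
collection of fragments of the true peer groups. The researcher does not know who
is grouped with whom, how large the true groups are, or who is missing. All three
may depend arbitrarily on characteristics and on unrestricted correlated effects.
We require errors which are independent of these variables, a continuous
characteristic, and true sizes which fill a range of at least three integers with
a known minimum. Endogenous and contextual effects are then point identified,
unless they cancel, provided that every fragment has at least two members and at
least as many members as there are fragments. This threshold is sharp. The result
follows from an exact characterization of the sets of interaction structures which
can be mistaken for one another. In general networks, the same characterization
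gives identification when almost half of the observed individuals have missing or
misreported peers. A GMM estimator based on finitely many moments converges at a
polynomial rate, and at the parametric rate when two members are sampled from each
group.\\

\noindent\textbf{Key words:} Peer effects, misspecified groups, missing data,
fixed effects, finite mixtures
\end{abstract}

\section{Introduction}

Two facts about peer groups are normally needed before the linear-in-means model
can be taken to data. The first is their size, because variation in size is what
separates endogenous from contextual effects. Surveys often omit it. Rose and Yu
(2021) show that its distribution can be recovered from the number of sampled
members if individuals are missing completely at random. Their method does not
apply if response rates vary with the group or with the characteristics of its
members, nor if the survey draws a fixed number from each group. We call this the
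\emph{unknown size} problem.

The second is their membership, which is needed to difference out the correlated
effects. Often the data record the school but not the class, or the firm but not
the team. The specified group then pools several true groups, each with its own
correlated effect and its own size. Rose and Yu find no evident remedy for this
case short of restricting the characteristics and the correlated effects, and so
they assume that all members of a specified group are true peers. We call this the
\emph{unknown membership} problem.

We solve the two problems together, with no model of missingness or of sorting.
Our main result (Proposition \ref{p:groups}) identifies the peer effects when a
specified group which meets $\ell$ true groups contains at least $\max\{2,\ell\}$
members of each. For example, a school with four classes need only supply four
students from each class, with no indication of who is in which. The number of
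classes need not be known, and students may be tracked by ability. The threshold
cannot be lowered by one. If the range of sizes and a bound on $\ell$ are known,
identification holds generically even when smaller fragments and misclassified
individuals are present (Proposition \ref{p:generic}).

The difficulty is that no transformation of the data removes the correlated
effects for every possible membership. We show that none is needed. It is enough
that for each \emph{pair} of rival explanations there is a contrast which removes
the correlated effects of both and on which their predictions differ. This
condition, suitably extended to chains of explanations, is also necessary
(Proposition \ref{p:link}). It is not specific to groups, and we use it to treat
general networks with entirely missing individuals, which Rose and Yu leave open
(Proposition \ref{p:network}). Finally, we reduce estimation to a finite
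dimensional GMM problem (Proposition \ref{p:gmm}).

These gains have a price. We replace mean independence of the errors by
independence, require a continuous characteristic and finite moments, and ask that
the possible group sizes have no gaps. Our results therefore cover far more forms
of misspecification than those of Rose and Yu, but do not nest them. We use
neither a parametric distribution nor a large support condition.

\subsection{Related literature}

Following Manski (1993), identification with correctly specified peers was
established by Lee (2007) and Bramoull\'e et al.\ (2009). Davezies et al.\ (2009)
allow for missing members when sizes are known. Rose and Yu (2021) is the closest
paper to ours. All of these take it as known that the members of a specified group
share a correlated effect.

Work on incomplete networks replaces the missing information with something else.
Chandrasekhar and Lewis (2016), Boucher and Houndetoungan (2025) and Sun and Zhang
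(2026) estimate a model of link formation. Marray (2025) uses statistics of the
true degrees. Lewbel et al.\ (2023) require no link data, but observe whole groups
and restrict the dependence of links on characteristics, and de Paula et al.\
(2025) use a panel. Lewbel et al.\ (2024) allow a number of link errors which
grows more slowly than the sample. We use one cross section of bounded groups,
every one of which may be misspecified. Since the groups are bounded, membership
cannot be estimated consistently as it is in the long panels of Bonhomme and
Manresa (2015).

Our model is a finite mixture of regressions. The idea that independence of the
errors identifies such mixtures appears in Hunter and Young (2012) and Kitamura
and Laage (2018). The latter allow unrestricted mixing weights in a two component
model, and point out that conditional mean restrictions do not suffice. When
membership is known, differencing reduces our problem to one of this kind. What is
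new here is that each component carries unrestricted fixed effects in a subspace
which \emph{differs across components}. Eliminating functions of linear forms by
directional derivatives is familiar from the Darmois--Skitovich theorem (Kagan et
al., 1973), and the facts about differential fields which we use are classical
(see van der Put and Singer, 2003). The moment functions in our last proof are
instances of functional differencing (Bonhomme, 2012).

\section{Model}

The data are $G$ independent and identically distributed specified groups. For
each one the researcher observes the number of members $k$, their outcomes
$\by\in\R^k$ and their characteristics $\bx\in\R^k$. In Section \ref{s:net} the
researcher also observes a reported network $\bH$.

The $k$ members belong to $\ell$ true groups, which may have further members who
are missing from the data. Stack all members of these true groups, with the
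observed ones first. Their outcomes $\by^*$ and characteristics $\bx^*$ satisfy
\begin{align}
\by^*=\mathbf{Z}\bal+\beta\bA\by^*+\delta\bA\bx^*+\gamma\bx^*+\bep,
\qquad|\beta|<1.\label{struc}
\end{align}
Here $\mathbf{Z}$ contains the true group dummies and $\bal\in\R^\ell$ the
correlated effects. The interaction matrix $\bA$ is non-negative, has zero
diagonal and unit row sums, and has no links between true groups. Under
\emph{group interactions}, each member of a true group of size $n\geq2$ gives
weight $1/(n-1)$ to each of the others. We write $\theta=(\gamma,\beta,\delta)$
and $\lambda=\gamma\beta+\delta$.

The \emph{configuration} $\omega$ of a specified group is the list
$(k,\mathbf{Z},\bA)$, together with $\bH$ if a network is reported. It is random
and, apart from $k$ and $\bH$, unobserved.

\begin{assumption}[Exogeneity]\label{a:ex}
(i) The configuration takes finitely many values. (ii) Given $\omega$, the vector
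$\bep$ is independent of $(\bx^*,\bal)$. (iii) Given $k$, the vector $\bx$ has a
density. (iv) The vectors $\bx^*$, $\bal$ and $\bep$ have finite moments of all
orders.
\end{assumption}

The finite set in (i) need not be known. The dependence among $\omega$, $\bx^*$
and $\bal$ is unrestricted. Sorting, group size and response may therefore all
depend on the correlated effects and on everyone's characteristics, including
those of the missing individuals. The errors may be correlated within and across
true groups, and their distribution may vary freely with $\omega$. Part (ii) rules
out, for example, errors whose variance given $\omega$ depends on $\bx$, and in
general it rules out selection on the outcome.

A \emph{structure} is a value of $\theta$ and a distribution of
$(\omega,\bx^*,\bal,\bep)$ satisfying Assumption \ref{a:ex}. Its \emph{support} is
the set $\Omega$ of configurations with positive probability. Two structures are
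\emph{equivalent} if they give the same distribution of the data. A quantity is
point identified under a set of assumptions if it takes the same value in any two
equivalent structures which satisfy them.

\section{Misspecified Groups}

Solving \eqref{struc} and keeping the first $k$ rows gives the reduced form
\begin{align}
\by=\bB_\omega\bx+\ba+\bu,\qquad\ba\in E_\omega.\label{red}
\end{align}
The matrix $\bB_\omega$ is the leading $k\times k$ block of
$(\bI-\beta\bA)^{-1}(\gamma\bI+\delta\bA)$, and $\bu$ consists of the first $k$
entries of $(\bI-\beta\bA)^{-1}\bep$. The vector $\ba$ is a linear function of
$\bal$ and of the missing characteristics, and the subspace
$E_\omega\subseteq\R^k$ is the range of that function. Given $\omega$, the error
$\bu$ is independent of $(\bx,\ba)$. Any $\ba\in E_\omega$ and any $\bu\in\R^k$
can be produced by choosing the unobservables in \eqref{struc} as linear functions
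of them.

Call the observed members of one true group a \emph{fragment}. Under group
interactions, $E_\omega$ is the space of vectors which are constant on fragments.
Subtracting the equations of two members of a true group of size $n$ gives
\begin{align}
y_i-y_j=\pi(n)(x_i-x_j)+u_i-u_j,\qquad
\pi(n)=\gamma-\frac{\lambda}{n-1+\beta}.\label{pi}
\end{align}
Hence, if $v$ sums to zero on every fragment and $n_i$ is the size of $i$'s true
group,
\begin{align}
v'\bB_\omega=(v_1\pi(n_1),\dots,v_k\pi(n_k)).\label{contrast}
\end{align}
We refer to $\pi(n_i)$ as the \emph{slope} of $i$'s fragment. Two examples show
what has to be overcome.\medskip

\noindent\textbf{Example 1 - Unknown size.} A survey interviews two students from
each class. The difference in \eqref{pi} removes the correlated effect, but the
number interviewed says nothing about $n$. Regression reveals only an average of
the slopes, with unknown weights which vary with $\bx$.\medskip

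\noindent\textbf{Example 2 - Unknown size and membership.} A survey interviews two
students from each of the two classes in a school, and records only the school.
The true pairing is $\{12|34\}$, $\{13|24\}$ or $\{14|23\}$. The three subspaces
$E_\omega$ together span $\R^4$, so every linear combination of the outcomes is
contaminated by correlated effects under some pairing. Any two pairings, however,
have a clean contrast in common. For the first two it is $y_1-y_2-y_3+y_4$.

\section{Identification}

Consider two structures, with parameters $\theta$ and $\widetilde\theta$ and
supports $\Omega$ and $\widetilde\Omega$. Evaluate $\bB_\omega$ and $E_\omega$ at
the parameter of the structure to which $\omega$ belongs. Say that two
configurations $\omega$ and $\tom$, from the same structure or from different
ones, are \emph{linked} if they have the same $k$ and $\bH$ and
\begin{align}
v'\bB_\omega=v'\bB_{\tom}\quad\text{for every }v\perp E_\omega+E_{\tom}.
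\label{link}
\end{align}
In words, no contrast which is clean under both can tell them apart. The
\emph{link graph} has the disjoint union of $\Omega$ and $\widetilde\Omega$ as its
vertices and the linked pairs as its edges.

\begin{proposition}\label{p:link}\leavevmode
\begin{enumerate}
\item If the two structures are equivalent, then they assign the same probability
to each connected component of the link graph, conditionally on almost every
$\bx$. In particular, every component meets both $\Omega$ and $\widetilde\Omega$.
\item Conversely, if $\theta$, $\widetilde\theta$, $\Omega$ and $\widetilde\Omega$
are such that every component meets both sets, then there are equivalent
structures with these parameters and supports.
\item Fix $\theta$, $\Omega$ and the distribution of $(\bx^*,\bal,\bep)$ given
each $\omega\in\Omega$. Suppose that the vector of configuration probabilities
lies outside a certain union of at most $|\Omega|$ proper linear subspaces. Then
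every $\omega\in\Omega$ is linked to some configuration of every equivalent
structure.
\end{enumerate}
\end{proposition}

Parts 1 and 2 reduce identification exactly to a question about finitely many
matrices. No distribution appears in \eqref{link}. Part 3 says that chains of
links matter only for a null set of probabilities.

The intuition for part 1 is as follows. Each configuration contributes to the
moment generating function of $\by$ given $\bx$ a product of three factors. The
factor due to $\ba$ depends arbitrarily on $\bx$, but is constant in the
directions $v\perp E_\omega$. The factor due to $\bu$ is unknown, but does not
depend on $\bx$. The third is an exponential with rate $v'\bB_\omega\bx$ in
direction $v$. We show that a cancellation between two sets of terms can always be
traced to one term from each set. In a direction which is clean for that pair, the
error factors would have to absorb the difference in rates. They can absorb only
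countably many values, whereas the difference varies continuously with $\bx$.

\subsection{Unknown size and membership}

In this subsection all structures have group interactions.

\begin{assumption}[Fragments]\label{a:frag}
A specified group which meets $\ell$ true groups contains at least
$\max\{2,\ell\}$ members of each.
\end{assumption}

\begin{assumption}[Sizes]\label{a:size}
The true group sizes which occur with positive probability form a set of
consecutive integers $\N=\{\underline n,\dots,\overline n\}$ with at least three
elements.
\end{assumption}

The number $\ell$ is unobserved and may differ across specified groups. The case
$\ell=1$ is the subset misspecification of Rose and Yu (2021), once specified
groups with a single member are discarded. It includes missing data, uncertainty
between nested groups, and both at once. For $\ell=2$, Assumption \ref{a:frag}
asks only that nobody be the sole representative of their true group.

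\begin{proposition}\label{p:groups}
Let Assumptions \ref{a:ex}--\ref{a:size} hold and let $\gamma\beta+\delta\neq0$.
\begin{enumerate}
\item The quantities $\gamma$, $\gamma\beta+\delta$ and $\beta+\underline n$ are
point identified. Hence at most two values of $\theta$ are consistent with the
data.
\item $(\gamma,\beta,\delta)$ are point identified if either $\underline n$ is
known or it is known that $\beta\geq0$. So is the distribution, given $\bx$, of
the set of true group sizes represented in a specified group.
\item For every $\ell\geq3$, part 2 fails if a specified group which meets $\ell$
true groups is allowed to contain only $\ell-1$ members of each. This is so even
if $\N$ is known and $\beta\geq0$.
\end{enumerate}
\end{proposition}

The condition $\gamma\beta+\delta\neq0$ and the need for three sizes are already
present when groups are correctly specified (Lee, 2007; Davezies et al., 2009).
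The proof overlays two candidate partitions of a specified group. Assumption
\ref{a:frag} forces a cycle through each fragment, and alternating signs around
the cycle give a contrast like that of Example 2. This identifies the set of
slopes $\pi(\N)$, and the spacing of the slopes reveals which size each belongs
to.

Some information on sizes is indispensable for this last step. If $\beta>0$,
adding one missing member to every group and reducing $\beta$ by one, with
$\gamma$ and $\lambda$ fixed, leaves every slope unchanged. The second value in
part 1 therefore does occur. If $|\beta|<1/2$, doubling $n-1$, $\beta$ and
$\delta$ also leaves every slope unchanged. This alternative has gaps in its set
of sizes, and Assumption \ref{a:size} excludes it.

Assumption \ref{a:frag} can fail if non-response sometimes leaves very small
fragments, or if some individuals are given the wrong identifier. The next result
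permits both. Large fragments need only occur occasionally.

\begin{proposition}\label{p:generic}
Let Assumptions \ref{a:ex} and \ref{a:size} hold and let
$\gamma\beta+\delta\neq0$. Suppose that $\ell\leq L$ and that, for each $n\in\N$,
there is positive probability that a true group of size $n$ contributes more than
$L$ members. Then, outside the null set in part 3 of Proposition \ref{p:link},
every equivalent structure with $\ell\leq L$ and sizes in $\N$ has the same
$(\gamma,\beta,\delta)$.
\end{proposition}

\subsection{Networks with missing individuals}\label{s:net}

Now let each specified group lie within one network, so that $\ell=1$ but $\bA$ is
otherwise unrestricted. The researcher observes a non-negative $k\times k$ matrix
$\bH$ with row sums at most one, such as the row-normalized links among the
respondents. Row $i$ of $\bH$ is \emph{correct} if, padded with zeros, it equals
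row $i$ of $\bA$. It is incorrect if $i$ has a missing peer or a misreported link.

\begin{assumption}[Incorrect rows]\label{a:rows}
At most $M$ rows of $\bH$ are incorrect, where $M$ is known.
\end{assumption}

The researcher does not know which rows are incorrect or how many individuals are
missing. Both may depend on $\bx^*$ and $\bal$.

\begin{proposition}\label{p:network}
Let Assumptions \ref{a:ex} and \ref{a:rows} hold and let
$\gamma\beta+\delta\neq0$. Then $(\gamma,\beta,\delta)$ are point identified if,
with positive probability,
\begin{align}
\operatorname{rank}(c_0\bI+c_1\bH+c_2\bH^2)>2M+1\quad
\text{for all }(c_0,c_1,c_2)\neq0.\label{rank}
\end{align}
If instead $\bH$ is any fixed matrix with zero diagonal and unit row sums and
$M\geq k/2$, they are not point identified.
\end{proposition}

Condition \eqref{rank} is a quantitative version of the linear independence of
$\bI$, $\bH$ and $\bH^2$ in Bramoull\'e et al.\ (2009), and it can be checked in
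the data. If $\bH$ has distinct eigenvalues the rank is at least $k-2$.
Identification then holds for $M<(k-3)/2$ and fails for $M\geq k/2$.

\section{Estimation}

We return to group interactions and take $\N$ to be known, so that Assumption
\ref{a:frag} permits a known finite set of configurations. Let $m_D$ collect the
expectations of all monomials in $(\bx,\by)$ of degree at most $D$, each
multiplied by an indicator for the value of $k$. Let $\widehat m_D$ be the
corresponding sample means. Substituting \eqref{red} and using independence gives
\begin{align}
m_D=\Psi_D(p,\eta,\nu),\qquad p=p(\theta)=(\pi(n))_{n\in\N}.\label{mom}
\end{align}
In this substitution we take $\bB_\omega$ to be the diagonal matrix of slopes,
absorb the remainder into $\ba$, and give $\ba$ one coordinate per fragment. For
each permitted $\omega$, the vector $\eta$ lists the moments of $\bu$ given
$\omega$ of orders $1$ to $D$. The vector $\nu$ lists the expectations of the
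monomials in $(\bx,\ba)$ of degree at most $D$ multiplied by the indicator of
$\omega$. The map $\Psi_D$ is a known polynomial and is linear in $\nu$.

The GMM estimator $\widehat\theta$ minimizes
$\|\widehat m_D-\Psi_D(p(\theta),\eta,\nu)\|$ over a compact box of values of
$(\theta,\eta,\nu)$ which contains the truth and on which $|\beta|<1$. There is no
smoothing, and $\eta$ and $\nu$ are not constrained to be moments of any
distribution.

\begin{proposition}\label{p:gmm}
Let Assumptions \ref{a:ex}--\ref{a:size} hold, let $\gamma\beta+\delta\neq0$ and
let $\bx$ be bounded. There is a finite $D_0$ such that, for each $D\geq D_0$,
$\widehat\theta-\theta=O_p(G^{-\kappa})$ for some $\kappa>0$. If it is known that
every specified group consists of two members of one true group, this holds with
$\kappa=1/2$.
\end{proposition}

Thus the unknown error distributions do not lead to the logarithmic rates common
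in deconvolution, and in Example 1 ignorance of the sampling mechanism costs
nothing in the rate. The constants $D_0$ and $\kappa$ depend on the true
structure, and our proof does not bound them.

\section{Conclusion}

Peer effects can be identified without knowing the membership or the size of any
peer group, and without modelling how individuals are sorted or sampled. Under
independent errors, what matters is whether rival explanations can be separated
two at a time. This gives a sharp threshold for groups, and a breakdown point of
one half for networks with missing individuals.

We have not studied finite sample performance or inference. The slopes $\pi(n)$
lie close together when groups are large, so estimates of $\beta$, which are often
imprecise even with correct groups, may need very large samples. Explicit bounds
on the number of moments, and an extension to discrete characteristics, remain
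open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bochnak, J., M. Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}.
Springer.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel
data. \emph{Econometrica} 83.

Boucher, V. and A. Houndetoungan (2025). Estimating peer effects using partial
network data. arXiv:2509.08145.

Bramoull\'e, Y., H. Djebbari and B. Fortin (2009). Identification of peer effects
through social networks. \emph{Journal of Econometrics} 150.

Chandrasekhar, A. and R. Lewis (2016). Econometrics of sampled networks. Working
paper.

Davezies, L., X. D'Haultf\oe uille and D. Foug\`ere (2009). Identification of peer
effects using group size variation. \emph{Econometrics Journal} 12.

de Paula, \'A., I. Rasul and P. Souza (2025). Identifying network ties from panel
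data: theory and an application to tax competition. \emph{Review of Economic
Studies} 92.

Hunter, D. and D. Young (2012). Semiparametric mixtures of regressions.
\emph{Journal of Nonparametric Statistics} 24.

Kagan, A., Yu. Linnik and C. R. Rao (1973). \emph{Characterization Problems in
Mathematical Statistics}. Wiley.

Kitamura, Y. and L. Laage (2018). Nonparametric analysis of finite mixtures.
arXiv:1811.02727.

Lang, S. (1952). Hilbert's Nullstellensatz in infinite-dimensional space.
\emph{Proceedings of the American Mathematical Society} 3.

Lee, L.-F. (2007). Identification and estimation of econometric models with group
interactions, contextual factors and fixed effects. \emph{Journal of
Econometrics} 140.

Lewbel, A., X. Qu and X. Tang (2023). Social networks with unobserved links.
\emph{Journal of Political Economy} 131.

Lewbel, A., X. Qu and X. Tang (2024). Ignoring measurement errors in social
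networks. \emph{Econometrics Journal} 27.

Manski, C. (1993). Identification of endogenous social effects: the reflection
problem. \emph{Review of Economic Studies} 60.

Marray, K. (2025). Estimating spillover effects from sampled connections.
arXiv:2410.17154.

Rose, C. and L. Yu (2021). Peer effects with miss-specified peer groups.
arXiv:2104.10365.

Sun, G. and W. Zhang (2026). Flexible imputation of incomplete network data.
arXiv:2604.03171.

van der Put, M. and M. Singer (2003). \emph{Galois Theory of Linear Differential
Equations}. Springer.
\par}

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}

Generating functions are treated as formal power series in $t=(t_1,\dots,t_k)$, so
their convergence is never needed. Let $\mathbb{K}$ be the field of fractions of
$\C[[t_1,\dots,t_k]]$ and, for $v\in\R^k$, let
$\partial_v=\sum_jv_j\,\partial/\partial t_j$. A subset of $\mathbb{K}$ is
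\emph{stable} if every $\partial_v$ maps it into itself.

\begin{lemma}\label{l:sep}
Let $\F$ be a stable subfield of $\mathbb{K}$ generated over $\C$ by countably
many elements. Let $\mathcal C$ and $\mathcal D$ be finite sets indexing complex
$k\times k$ matrices $\bB_\omega$ and subspaces $E_\omega\subseteq\R^k$. Suppose
that for each $\omega\in\mathcal C$ and $\tom\in\mathcal D$ there is a real
$v\perp E_\omega+E_{\tom}$ with $v'\bB_\omega\neq v'\bB_{\tom}$. Let
$W_\omega(\bx)$ be the $\F$-linear span of
\begin{align}
\{f\in\mathbb{K}:\partial_vf=(v'\bB_\omega\bx)f\text{ for all }v\perp E_\omega\}.
\label{eig}
\end{align}
Then, for Lebesgue almost every $\bx\in\R^k$,
\[
\Big(\sum_{\omega\in\mathcal C}W_\omega(\bx)\Big)\cap
\Big(\sum_{\omega\in\mathcal D}W_\omega(\bx)\Big)=\{0\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the exceptional set.} Let $C_v$ be the set of $c\in\C$ such that
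$\partial_vr=cr$ for some non-zero $r\in\F$. Suppose that $c_1,\dots,c_m\in C_v$
are linearly independent over $\mathbb{Q}$, with associated elements
$r_1,\dots,r_m$. Distinct monomials in the $r_i$ are eigenvectors of $\partial_v$
with distinct eigenvalues, so the $r_i$ are algebraically independent over $\C$.
Since $\F$ has countable transcendence degree, $C_v$ spans a space of countable
dimension over $\mathbb{Q}$. It is therefore countable.

Choose one vector $v$ as in the statement for each pair $(\omega,\tom)$. The set
of $\bx$ for which $v'(\bB_{\tom}-\bB_\omega)\bx\in C_v$ for some pair lies in a
countable union of affine hyperplanes. Fix $\bx$ outside this set.

\emph{Step 2: reduction to one pair.} Derivatives commute, so the set \eqref{eig}
is stable. By the product rule, so is $W_\omega$. The intersection $U$ in the
statement is thus a stable $\F$-subspace. Suppose that $U\neq\{0\}$.

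Order $\mathcal C$ and let $S_j$ be the sum of its first $j$ spaces, with
$S_0=\{0\}$. Take the first $j$ such that $U\cap S_j\neq\{0\}$ and replace $U$ by
$U\cap S_j$. Then do the same with the partial sums $\widetilde S_l$ over
$\mathcal D$. This leaves a non-zero stable $\F$-subspace $U$ with
\[
U\subseteq S_j\cap\widetilde S_l,\qquad
U\cap S_{j-1}=U\cap\widetilde S_{l-1}=\{0\}.
\]
Hence $U$ embeds in both $Q=S_j/S_{j-1}$ and
$\widetilde Q=\widetilde S_l/\widetilde S_{l-1}$, by $\F$-linear maps which
commute with differentiation. Let $\omega$ be the $j$th element of $\mathcal C$,
let $\tom$ be the $l$th element of $\mathcal D$, and let $v$ be the vector chosen
for this pair. Put $c=v'\bB_\omega\bx$ and $\widetilde c=v'\bB_{\tom}\bx$. The
space $Q$ is spanned by the image of \eqref{eig}, so it has an $\F$-basis of
elements satisfying $\partial_vf=cf$. Likewise $\widetilde Q$ has an $\F$-basis of
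elements satisfying $\partial_vf=\widetilde cf$.

\emph{Step 3: contradiction.} Take a non-zero $f\in U$ with the fewest non-zero
coordinates in the basis of $\widetilde Q$, and scale it so that one coordinate
equals $1$. The coordinates of $\partial_vf-\widetilde cf\in U$ are the
derivatives of those of $f$, so fewer of them are non-zero. Therefore
$\partial_vf=\widetilde cf$. Now expand $f$ in the basis of $Q$. Any non-zero
coordinate $r\in\F$ satisfies $\partial_vr+cr=\widetilde cr$. So
$\widetilde c-c\in C_v$, contrary to the choice of $\bx$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:link}]
\emph{Part 1.} Condition throughout on $k$ and $\bH$. For each configuration of
either structure define
\[
g_\omega(t)=\sum_{m\geq0}\frac{\E[(t'\bu)^m|\omega]}{m!},\qquad
\Phi_{\omega,\bx}(t)=\Prob[\omega|\bx]\sum_{m\geq0}
\frac{\E[(t'\ba)^m|\omega,\bx]}{m!}.
\]
Let $f_\omega=g_\omega\Phi_{\omega,\bx}\exp(t'\bB_\omega\bx)$. By \eqref{red} and
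Assumption \ref{a:ex}, for almost every $\bx$,
\begin{align}
\sum_{m\geq0}\frac{\E[(t'\by)^m|\bx]}{m!}=\sum_{\omega\in\Omega}f_\omega
=\sum_{\omega\in\widetilde\Omega}f_\omega.\label{mgf}
\end{align}
Let $\F$ be generated by all partial derivatives, of all orders, of the
$g_\omega$. This field is stable and does not depend on $\bx$. Since
$\ba\in E_\omega$, we have $\partial_v\Phi_{\omega,\bx}=0$ for $v\perp E_\omega$,
and so $f_\omega\in W_\omega(\bx)$.

Let $\mathcal C$ be a component of the link graph and $\mathcal D$ its complement.
By \eqref{mgf}, the series
$\sum_{\mathcal C\cap\Omega}f_\omega-\sum_{\mathcal C\cap\widetilde\Omega}f_\omega$
lies in both of the sums in Lemma \ref{l:sep}. Since $\bx$ has a density, the
series is zero almost surely. The constant term of $f_\omega$ is
$\Prob[\omega|\bx]$, which gives the result. Note that this argument applies to
any two finite mixtures of reduced forms \eqref{red}, whether or not the
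components of a mixture share a value of $\theta$.

\emph{Part 2.} It suffices to treat one component, since the resulting structures
can be mixed. Let $\bx$ be uniform on $[0,1]^k$ and take a spanning tree of the
component. Call an edge \emph{crossing} if it joins $\Omega$ to
$\widetilde\Omega$. Deleting the crossing edges leaves subtrees, each of which
touches a crossing edge. Root each subtree at an endpoint of such an edge.

Let $P_\omega$ be the orthogonal projection on $E_\omega$. Choose positive
definite matrices $\Sigma_\omega$ such that
\begin{align*}
\Sigma_{\tom}+2P_{\tom}&=\Sigma_\omega+2P_\omega
&&\text{if $\{\omega,\tom\}$ is a crossing edge},\\
\Sigma_{\tom}+2P_{\tom}&=\Sigma_\omega+P_\omega
&&\text{if $\tom$ is a child of $\omega$}.
\end{align*}
This is possible because the tree has no cycles and a common multiple of $\bI$ can
be added to all the $\Sigma_\omega$. For each edge $e=\{\omega,\tom\}$, condition
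\eqref{link} says that the columns of $\bB_\omega-\bB_{\tom}$ lie in
$E_\omega+E_{\tom}$. So there is a point $\mu_e(\bx)$, linear in $\bx$, in
$(\bB_\omega\bx+E_\omega)\cap(\bB_{\tom}\bx+E_{\tom})$. Let $T_e$ be the normal
distribution with this mean and with the covariance matrix displayed above for
$e$.

Say that a distribution of $\by$ given $\bx$ has \emph{type} $\omega$ if it has
the form \eqref{red} with $\bu\sim N(0,\Sigma_\omega)$. If $e$ is a crossing edge
at $\omega$ or joins $\omega$ to its parent, then $T_e$ has type $\omega$, with
$\ba$ normal with covariance $2P_\omega$. If $e'$ joins $\omega$ to a child, then
$T_{e'}$ has type $\omega$, with $\ba$ normal with covariance $P_\omega$. The
means are bounded, so the second density of $\ba$ on $E_\omega$ is at most a
constant times the first. Hence, for small $s>0$, the measure
$T_e-s\sum_{e'}T_{e'}$ is a positive multiple of a distribution of type $\omega$,
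where the sum is over the edges to the children of $\omega$.

Apply this repeatedly from a root downwards. It shows that $T_e$, for a crossing
edge $e$ at the root, is a mixture which gives positive weight to every type in
that subtree. The average of $T_e$ over all crossing edges is therefore a mixture
of types with support $\Omega$, and also a mixture of types with support
$\widetilde\Omega$. All moments are finite, so these are equivalent structures.

\emph{Part 3.} Fix $\omega\in\Omega$. Consider the probability vectors for which
some equivalent structure has no configuration linked to $\omega$, and suppose
that they span $\R^\Omega$. The distribution of the data is linear in the
probability vector. So the distribution of the data given $\omega$ is a finite
signed combination of distributions generated by configurations which are not
linked to $\omega$. Move the negative terms to the other side and normalize. This
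gives two equal mixtures whose link graph has $\omega$ as an isolated vertex,
contradicting part 1. These probability vectors therefore lie in a proper
subspace. Take the union over $\omega$.
\end{proof}

\begin{lemma}\label{l:cycle}
Consider two partitions of $\{1,\dots,k\}$ into fragments, both satisfying
Assumption \ref{a:frag}, with a complex slope attached to each fragment. Let $p_i$
and $\widetilde p_i$ be the slopes of $i$'s two fragments. If the two sets of
slopes differ, there is a real vector $v$ which sums to zero on every fragment of
both partitions and has $v_ip_i\neq v_i\widetilde p_i$ for some $i$.
\end{lemma}

\begin{proof}
By symmetry, suppose that a fragment $b$ of the first partition has a slope which
does not occur in the second. Form the bipartite multigraph whose vertices are the
fragments of the two partitions, in which each individual is an edge joining their
two fragments. Two parallel edges count as a cycle.

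Suppose that no cycle passes through $b$. Then the $|b|$ edges at $b$ lead to
$|b|$ different components of the graph with $b$ removed. Each of these edges ends
at a fragment which has a second member, and that member is not in $b$. So each of
these components contains a fragment of the first partition. The first partition
then has at least $|b|+1$ fragments, contrary to Assumption \ref{a:frag}.

Hence a cycle passes through $b$, and it has even length. Let $v$ alternate
between $1$ and $-1$ along its edges and be zero elsewhere. Then $v$ sums to zero
on every fragment, and any $i\in b$ on the cycle has
$v_ip_i\neq v_i\widetilde p_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:groups}]
By Lemma \ref{l:cycle} and \eqref{contrast}, linked configurations have the same
set of slopes. The configurations with a given set of slopes therefore form a
union of components. By Proposition \ref{p:link}, the distribution of this set
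given $\bx$ is point identified. In particular, so is $\pi(\N)$.

From \eqref{pi},
\begin{align}
\pi(n+1)-\pi(n)=\frac{\lambda}{(n-1+\beta)(n+\beta)},\qquad
\frac{\pi(n+1)-\pi(n)}{\pi(n+2)-\pi(n+1)}=1+\frac{2}{n-1+\beta}.\label{gaps}
\end{align}
So $\pi$ is strictly monotone and its successive gaps shrink strictly. Since
$\pi(\N)$ has at least three elements, $\pi(\underline n)$ is the extreme element
next to the largest gap, and $\pi(\underline n+1),\pi(\underline n+2),\dots$
follow in order. At $n=\underline n$, the second equation in \eqref{gaps} gives
$\underline n+\beta$, the first gives $\lambda$, and \eqref{pi} gives $\gamma$.

Since $\underline n$ is an integer, at most two values of $\beta\in(-1,1)$ are
possible. There is only one if $\underline n$ is known or $\beta\in[0,1)$. Then
$\delta=\lambda-\gamma\beta$, and each slope is matched to its size. This proves
parts 1 and 2.

For part 3, let $\N=\{\ell,\ell+1,\ell+2\}$. Take $\theta$ with $\beta\geq0$ and
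$\lambda\neq0$, and any $\widetilde\beta\neq\beta$ in $[0,1)$. By \eqref{pi} we
can choose $\widetilde\gamma$ and $\widetilde\lambda\neq0$ so that the two
parameters give the same slopes at sizes $\ell+1$ and $\ell+2$. Let both supports
consist of the following three configurations.
\begin{itemize}
\item In $\omega_1$ there are $\ell-1$ fragments of $\ell$ members each, all from
true groups of size $\ell+1$.
\item In $\omega_2$, one member of each of these fragments is reassigned to a
single further true group, of size $\ell$. The other true sizes remain $\ell+1$.
There are now $\ell$ fragments of $\ell-1$ members each.
\item In $\omega_3$, two members of a true group of size $\ell+2$ are observed.
\end{itemize}
A vector which sums to zero on all fragments of $\omega_1$ and $\omega_2$ vanishes
at the reassigned members. So $\omega_1$ and $\omega_2$ are linked within each
structure. Each of $\omega_1$ and $\omega_3$ is linked to its copy in the other
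structure. Every component therefore meets both supports, and part 2 of
Proposition \ref{p:link} gives equivalent structures with
$\theta\neq\widetilde\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:generic}]
Take an equivalent structure with slope function $\widetilde\pi$. Fix $n\in\N$ and
a true configuration $\omega$ in which a group of size $n$ contributes more than
$L$ members. By part 3 of Proposition \ref{p:link}, $\omega$ is linked to a
configuration $\tom$ of the other structure. Since $\tom$ has at most $L$
fragments, two of these members $i$ and $j$ share one of them. Let $v_i=1$ and
$v_j=-1$, with all other entries zero. Then \eqref{contrast} and \eqref{link} give
$\pi(n)\in\widetilde\pi(\N)$. Thus $\pi(\N)\subseteq\widetilde\pi(\N)$, and the
sets are equal because the first has $|\N|$ elements. The argument following
\eqref{gaps} gives $\widetilde\theta=\theta$.
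\end{proof}

\begin{proof}[Proof of Proposition \ref{p:network}]
Fix a value of $\bH$ which has positive probability and satisfies \eqref{rank}.
For a configuration $\omega$ with this report, let $T$ be the set of incorrect
rows. Let $\iota$ be the vector of ones and $e_i$ the $i$th unit vector, and
define
\[
F_\omega=(\bI-\beta\bH)^{-1}\operatorname{span}\{\iota,\ e_i:i\in T\},\qquad
h_\theta(z)=\frac{\gamma+\delta z}{1-\beta z}.
\]
When $\bep=0$, the correct rows of \eqref{struc} give
$\by-h_\theta(\bH)\bx\in F_\omega$ for all values of $\bx^*$ and $\bal$. Hence
$F_\omega$ contains $E_\omega$ and the columns of $\bB_\omega-h_\theta(\bH)$. It
has dimension at most $M+1$, and it contains $\iota$ because $E_\omega$ does.

Take an equivalent structure. By Proposition \ref{p:link}, some such $\omega$ is
linked to a configuration $\tom$ of that structure. The columns of
$h_\theta(\bH)-h_{\widetilde\theta}(\bH)$ then lie in $F_\omega+F_{\tom}$, which
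has dimension at most $2M+1$. Multiplying by
$(\bI-\beta\bH)(\bI-\widetilde\beta\bH)$ gives a polynomial in $\bH$ of degree at
most two and rank at most $2M+1$. By \eqref{rank} its coefficients vanish, so
$h_\theta=h_{\widetilde\theta}$ as functions of $z$. Since
$h_\theta(z)=\gamma+\lambda z+\lambda\beta z^2+\cdots$ and $\lambda\neq0$, we
obtain $\widetilde\theta=\theta$.

Now let $M\geq k/2$, and split the rows into sets $T$ and $\widetilde T$ of size
at most $M$. Define $\omega$ by giving each $i\in T$ a separate missing peer
$j(i)$, whose only peer is $i$. Individual $i$ places weight $1/2$ on $j(i)$ and
halves the weights in row $i$ of $\bH$. Set $\bx$, $\bal$ and $\bep$ to zero. The
correct rows give $\by\in(\bI-\beta\bH)^{-1}\operatorname{span}\{e_i:i\in T\}$.
The map from the missing characteristics to $\by$ is injective, because $\by=0$
implies $y_{j(i)}=\gamma x_{j(i)}$ and then $\lambda x_{j(i)}=0$. Counting
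dimensions, $E_\omega$ contains this whole subspace.

Construct $\tom$ from $\widetilde T$ in the same way, for any $\widetilde\theta$
with $\widetilde\beta=\beta$ and $\widetilde\lambda\neq0$. Then
$E_\omega+E_{\tom}=\R^k$, so the two configurations are linked. Part 2 of
Proposition \ref{p:link} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gmm}]
We use two known results.
\begin{itemize}
\item[(N)] If a system of polynomial equations over $\C$ in countably many
unknowns has no complex solution, then some finite subsystem has none (Lang,
1952).
\item[(\L)] If $f_1$ and $f_2$ are continuous semi-algebraic functions on a
compact semi-algebraic set and $f_1=0$ implies $f_2=0$, then
$|f_2|^N\leq C|f_1|$ for some positive integer $N$ and constant $C$ (Bochnak et
al., 1998, Corollary 2.6.7).
\end{itemize}

\emph{Step 1: all moments.} Suppose that complex values
$(\widetilde p,\widetilde\eta,\widetilde\nu)$ solve \eqref{mom} for every $D$, and
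that some true slope $\pi(n_0)$ is not an entry of $\widetilde p$. We derive a
contradiction. Condition on a value of $k$ for which size $n_0$ occurs. Let
$\widetilde g_\omega$ be the series with moments $\widetilde\eta$, and
$\widetilde\bB_\omega$ the diagonal matrix with slopes $\widetilde p$. Consider
the equation
\begin{align}
\sum_{m\geq0}\frac{\E[(t'\by)^m|\bx]}{m!}
=\sum_\omega\widetilde g_\omega\widetilde\Phi_\omega
\exp(t'\widetilde\bB_\omega\bx),\label{formal}
\end{align}
where each unknown $\widetilde\Phi_\omega$ is a power series in the sums of $t$
over the fragments of $\omega$.

Apply Lemma \ref{l:sep}, with $\F$ generated by the derivatives of all the
$g_\omega$ and $\widetilde g_\omega$. Let $\mathcal C$ index the true
configurations in which size $n_0$ occurs, and let $\mathcal D$ index the other
true configurations and the terms on the right of \eqref{formal}. Lemma
\ref{l:cycle} supplies the vectors $v$. For almost every $\bx$, a solution of
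\eqref{formal} would imply $\Prob[\omega\in\mathcal C|\bx]=0$. So there is no
solution on a set of $\bx$ of positive probability.

Equation \eqref{formal} is a countable linear system in the coefficients of the
$\widetilde\Phi_\omega$. By (N), there is a degree $d$ such that its truncation at
degree $d$ is insoluble with positive probability. The truncated system has a
coefficient matrix $\Gamma(\bx)$ which is polynomial in $\bx$. Take a basis of its
left kernel over the field of rational functions and clear denominators. Outside a
null set of $\bx$, these polynomial vectors span the left kernel of $\Gamma(\bx)$.

One of them therefore defines a polynomial $F(\bx,\by)$ with $\E[F|\bx]\neq0$ with
positive probability. Because this vector annihilates $\Gamma(\bx)$, substituting
$\by=\widetilde\bB_\omega\bx+\ba+\bu$ in $F$ and replacing the monomials in $\bu$
by $\widetilde\eta$ gives the zero polynomial in $(\bx,\ba)$, for every $\omega$.
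Equation \eqref{mom} then implies $\E[f(\bx)F(\bx,\by)]=0$ for every polynomial
$f$. Since $\bx$ is bounded, this forces $\E[F|\bx]=0$ almost surely, a
contradiction.

\emph{Step 2: finitely many moments.} By Step 1, the equations \eqref{mom} for all
$D$, together with $s\prod_n(\widetilde p_n-\pi(n_0))=1$ in a further unknown $s$,
have no solution. Apply (N) for each $n_0\in\N$. For all sufficiently large $D$,
every solution of \eqref{mom} has every true slope among the entries of
$\widetilde p$. As in the proof of Proposition \ref{p:generic}, every solution in
the box then has $\widetilde\theta=\theta$.

Let $\rho=\|m_D-\Psi_D(p(\widetilde\theta),\widetilde\eta,\widetilde\nu)\|$. By
(\L), $\|\widetilde\theta-\theta\|^N\leq C\rho$ on the box. At the estimator,
$\rho\leq2\|\widehat m_D-m_D\|=O_p(G^{-1/2})$. This proves the first claim with
$\kappa=1/(2N)$. The remaining steps show that we can take $N=1$ for pairs.

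\emph{Step 3: a moment function for pairs.} Let $J=|\N|$, $w=x_1-x_2$,
$z=y_1-y_2$ and $e=u_1-u_2$. Fix $d\geq J$. Let $\xi$ collect candidate slopes and
candidate moments of $e$ given $n$ of orders below $J$, with true value $\xi_0$.
Let $\zeta$ collect the candidate moments of orders $J$ to $d$. Let
$\Lambda_j(w)$ be the row vector with entries $\E[(p_nw+e)^j|n]$, $n\in\N$,
computed from these candidates with $w$ held fixed. Let $\Lambda(w)$ stack rows
$0$ to $J-1$. For $J\leq j\leq d$ define
\[
F_j=z^j\det\Lambda(w)-\Lambda_j(w)\operatorname{adj}(\Lambda(w))
(1,z,\dots,z^{J-1})',\qquad R(\xi,\zeta)=(\E[F_j|w])_{j}.
\]
The map $R$ is polynomial in $\xi$ and affine in $\zeta$. It takes values in a
fixed finite dimensional space of functions of $w$. As $w$ is bounded, finitely
many of the numbers $|\E[w^iF_j]|$ define a norm on this space. By construction,
the model moments $\Psi_D$ at the candidate values give each $w^iF_j$ mean zero.
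So if $D$ is large enough relative to $d$,
\begin{align}
\|R(\xi,\zeta)\|\leq C\rho\quad\text{on the box}.\label{Rbound}
\end{align}

\emph{Step 4: local identification.} We claim that the following holds for some
$d$. If $\xi$ has the true slopes, $R(\xi,\zeta)=0$, and the derivative of $R$ at
this point vanishes in the direction $(\dot\xi,\dot\zeta)$, then $\xi=\xi_0$ and
$\dot\xi=0$. By (N), applied as in Step 2 to each coordinate of
$(\xi-\xi_0,\dot\xi)$, it suffices to prove this for complex candidates and
$d=\infty$.

The polynomial $\det\Lambda(w)$ is non-zero, since its leading coefficient is the
Vandermonde determinant of the slopes. Let $g_n$, $\widetilde g_n$ and $\dot g_n$
be the true generating function of $e$ given $n$, the candidate and its
perturbation. Their constant terms are $1$, $1$ and $0$. Let
$q_n(w)=\Prob[n|w]$. Wherever $\det\Lambda(w)\neq0$, the two conditions on $R$ say
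that there are numbers $\widetilde q_n(w)$ and $\dot q_n(w)$ with
\[
\sum_n(q_ng_n-\widetilde q_n\widetilde g_n)\exp(\pi(n)wt)=0,\qquad
\sum_n\big(\dot q_n\widetilde g_n+\widetilde q_n\dot g_n
+\widetilde q_n\dot p_nwt\,\widetilde g_n\big)\exp(\pi(n)wt)=0.
\]
Apply Lemma \ref{l:sep} in one variable, with all subspaces zero and $\F$
generated by $t$ and the derivatives of these series. For almost every $w$ the
exponentials are linearly independent over $\F$, so each bracket vanishes.

Constant terms give $\widetilde q_n=q_n$ and $\dot q_n=0$. Since $q_n(w)>0$ with
positive probability, $\widetilde g_n=g_n$, and $\dot g_n=-\dot p_nwt\,g_n$ for
more than one value of $w$. Hence $\dot p_n=0$ and $\dot g_n=0$, which proves the
claim.

\emph{Step 5: the rate.} Fix this $d$ and any sufficiently large $D$. Suppose that
$\|\theta_m-\theta\|/\rho_m\to\infty$ along a sequence in the box. Then
$\rho_m\to0$, so $\theta_m\to\theta$ by Step 2. Along a subsequence, the
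associated $(\xi_m,\zeta_m)$ converge. By \eqref{Rbound} the limit is a zero of
$R$, and by Step 4 it has the form $(\xi_0,\zeta)$.

By \eqref{gaps}, $\theta$ is a smooth function of the slopes near the truth, so
$\|\theta_m-\theta\|\leq C\|\xi_m-\xi_0\|$. With \eqref{Rbound}, this gives
$R(\xi_m,\zeta_m)=o(\|\xi_m-\xi_0\|)$. Since $R$ is affine in $\zeta$,
\[
R(\xi_m,\zeta_m)=R_\zeta\,(\zeta_m-\zeta)+R_\xi\,(\xi_m-\xi_0)
+o(\|\xi_m-\xi_0\|),
\]
where both derivatives are evaluated at $(\xi_0,\zeta)$. Divide by
$\|\xi_m-\xi_0\|$ and pass to a further subsequence. The range of $R_\zeta$ is
closed, so it contains $R_\xi\dot\xi$ for some unit vector $\dot\xi$. This
contradicts Step 4. Hence $\|\widetilde\theta-\theta\|\leq C\rho$ on the box, and
$\kappa=1/2$.
\end{proof}

\end{document}
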